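\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[One ratio of quantile conditional means]{One ratio of quantile conditional means characterises attraction to a one-sided stable law for non-negative summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n$ be the sum of $n$ i.i.d.\ non-negative random variables. We study the ratio of the quantile conditional means of $S_n$ over a lower and an upper quantile window, where the lower window starts at level $0$ or the upper one is a single level. We prove that this sequence of numbers converges to a point of $(0,1)$ if and only if the summands are attracted to a one-sided $\alpha$-stable law with $0<\alpha<1$. The limit determines $\alpha$. No regularity of the distribution is assumed. The result covers the ratio of any two quantiles, as well as the scale ratio proposed by P\k{a}czek, Jelito, Pitera and Wy\l{}oma\'nska for testing the one-sided L\'evy distribution. For summands that are bounded below and have a finite mean, we give a similar criterion for $1<\alpha\le 2$. As an application, we obtain a test of the L\'evy distribution that is consistent against every positive distribution outside its domain of attraction.
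\end{abstract}

\maketitle

\section{Introduction}

One-sided $\alpha$-stable laws, $0<\alpha<1$, are the non-degenerate limits of rescaled sums $S_n$ of i.i.d.\ non-negative random variables. This is the usual reason for choosing them as models, and the one-sided L\'evy distribution, with $\alpha=1/2$, is the best known example. These laws have no mean, so it is natural to work with moments conditioned on a quantile window. P\k{a}czek, Jelito, Pitera and Wy\l{}oma\'nska \cite{PJPW} test for the L\'evy distribution with a statistic $O_n$ that compares an estimate of
\begin{equation}\label{eq:O}
\frac{\mu_X(0,\,0.3)}{\mu_X(0.8,\,0.95)}
\end{equation}
with its L\'evy value, which is about $0.0079$. Here $\mu_X(a,b)$ is the mean of $X$ between its quantiles of orders $a$ and $b$.

Conditional moments over all windows characterise a distribution, see \cite{JP}, but one ratio does not. For instance, some lognormal law has exactly the L\'evy value of \eqref{eq:O}. The ratio also ignores the top five percent of the distribution, which is the part that decides the domain of attraction. A classical remedy, going back to Fama and Roll \cite{FR}, is to recompute a quantile ratio for sums of more and more observations and see whether it settles. Attraction to a stable law makes it settle. Reading the diagnostic as evidence of attraction requires the converse.

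In this paper we prove the converse for non-negative summands. If the ratio \eqref{eq:O}, computed for $S_n$, converges to any number in $(0,1)$, then the tail of $X$ is regularly varying and the rescaled sums converge in law. The limit is the L\'evy value exactly when $X$ is attracted to the L\'evy distribution. The same holds for other ordered pairs of windows, provided that the lower one starts at $0$ or the upper one is a single level. In particular, two quantiles of $S_n$ are enough. A location invariant ratio does the same for $1<\alpha\le2$ when $X$ is bounded below and has a finite mean.

There are two related lines of earlier work. The theory of restricted convergence, which began with a conjecture of Zolotarev proved by Rossberg and Siegel \cite{RS}, deduces weak convergence of normed sums from convergence of their distribution functions on a half-line; see \cite{R79} and the survey \cite{R94}. For two quantiles, our hypothesis amounts to convergence at two points, with neither the norming nor the limit law prescribed. The second line consists of Mercerian theorems, in which one numerical limit forces regular variation. Examples concern the expectation of $\sum X_i^2/S_n^2$, see \cite{FJT,MZ}, and Spitzer's condition for completely asymmetric walks, see \cite[Section 8.9]{BGT}. Those functionals have explicit expressions through transforms of $X$. Quantiles of $S_n$ have none, and we know of no earlier converse for their ratios.

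Our proof rests on a maximum principle. For a limit subordinator, the growth rate of the lower conditional mean at time $t$ is an average of the growth rates of the upper one at earlier times. We derive this from the first passage decomposition of Fortet \cite{Fo}. We then choose an extremal limit process, in the spirit of the Choquet--Deny argument for the renewal theorem \cite[Section XI.2]{Fe}.

The plan is as follows. Section~\ref{S:pre} fixes the notation, and Section~\ref{S:main} states the main theorem. Section~\ref{S:loc} treats unknown location and the range $1<\alpha\le2$. Section~\ref{S:app} applies the main theorem to testing, and Section~\ref{S:con} concludes. The two theorems are proved in the Appendix.

\section{Preliminaries}\label{S:pre}

For a random variable $Y$, let $Q_Y(u):=\inf\{x:\bP[Y\le x]\ge u\}$. Its \emph{quantile conditional mean} (QCM) is
\[
\mu_Y(a,b):=\frac1{b-a}\int_a^bQ_Y(u)\,du\quad(0\le a<b<1),\qquad \mu_Y(b,b):=Q_Y(b).
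\]
For continuous distributions and $a<b$, this agrees with the definition in \cite{PJPW}. Two quantile splits $(a_1,b_1)$ and $(a_2,b_2)$, with $0\le a_i\le b_i$, are called \emph{admissible} if
\begin{equation}\label{eq:adm}
0<b_1<b_2<1\qquad\text{and}\qquad(a_1=0\ \text{ or }\ a_2=b_2).
\end{equation}
For such splits we define the \emph{scale ratio}
\[
R(Y):=\frac{\mu_Y(a_1,b_1)}{\mu_Y(a_2,b_2)}.
\]
Examples are \eqref{eq:O} and $Q_Y(b_1)/Q_Y(b_2)$.

Throughout, $X,X_1,X_2,\ldots$ are i.i.d., $S_n:=X_1+\dots+X_n$, and $[x]$ is the integer part of $x$. If $X\ge0$ and $\bP[X>0]>0$, then $R(S_n)$ is defined and lies in $(0,1]$ for all large $n$.

The totally skewed stable variables $Z_\alpha$ are given, for $\lambda\ge0$, by
\[
\E e^{-\lambda Z_\alpha}=e^{-\lambda^\alpha}\quad(0<\alpha<1),\qquad
\E e^{-\lambda Z_\alpha}=e^{\lambda^\alpha}\quad(1<\alpha\le2).
\]
The L\'evy distribution $Lv(c)$ is the law of $2cZ_{1/2}$, and $Z_2$ is Gaussian. We write $X\in D(\alpha)$ if there are constants $r_n>0$ such that $S_n/r_n$ (for $\alpha<1$) or $(S_n-n\E X)/r_n$ (for $\alpha>1$) converges in law to $Z_\alpha$. For $X\ge0$ and $\alpha<1$, this holds if and only if $\bP[X>x]$ is regularly varying with index $-\alpha$, and then $r_{[tn]}/r_n\to t^{1/\alpha}$; see \cite[Section XIII.6]{Fe}.

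\section{The scale ratio of aggregated data}\label{S:main}

The following theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Fix admissible splits. The map $\theta(\alpha):=R(Z_\alpha)$ is an increasing bijection of $(0,1)$ onto $(0,1)$. If $X\ge0$, $\bP[X>0]>0$ and $0<\alpha<1$, then the following are equivalent:
\begin{enumerate}
\item[(i)] $R(S_n)\to\theta(\alpha)$;
\item[(ii)] $\mu_{S_{[tn]}}(a_2,b_2)/\mu_{S_n}(a_2,b_2)\to t^{1/\alpha}$ for every $t>0$;
\item[(iii)] $X\in D(\alpha)$.
\end{enumerate}
In particular, $R(S_n)$ converges to a point of $(0,1)$ if and only if $X\in D(\alpha)$ for some $\alpha\in(0,1)$.
\end{theorem}

The endpoints must be excluded. The limit is $1$ when $\E X<\infty$, and it is $0$ when the tail of $X$ is slowly varying.

Every split with $0<b_2<1$ is the upper member of an admissible pair. Hence (ii) and (iii) are equivalent for any single window. For example, the median of $S_n$ is regularly varying with index $1/\alpha>1$ if and only if $X\in D(\alpha)$.

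The theorem cannot be proved by examining one subsequential limit law at a time. Take $x_0>Q_{Z_\alpha}(b_2)$ and move all the mass that the L\'evy measure of $Z_\alpha$ puts on $(x_0,\infty)$ to the point $2x_0$. The resulting infinitely divisible law has finite moments of all orders, yet its quantiles agree with those of $Z_\alpha$ up to level $b_2$. The proof therefore compares $S_{[tn]}$ for all $t>0$ at once.

\section{Unknown location}\label{S:loc}

The ratio $R$ is not location invariant, but aggregation removes the effect of a shift. For windows of the kind used in \eqref{eq:O}, any integrable negative part may be allowed.

\begin{proposition}\label{pr:shift}
Fix admissible splits with $a_1=0$ and $a_2<b_2$. Let $\E X^-<\infty$ and $0<\alpha<1$. Then $R(S_n)\to\theta(\alpha)$ if and only if $\bP[X>x]$ is regularly varying with index $-\alpha$.
\end{proposition}

\begin{proof}
If $\E X$ is finite and non-zero, then $R(S_n)\to1$. If $\E X=0$, then $\mu_{S_n}(0,b_1)\le\min\{0,\mu_{S_n}(a_2,b_2)\}$, so $R(S_n)$ is never in $(0,1)$. In both cases both conditions fail.

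Let $\E X^+=\infty$ and $S_n':=\sum_{j\le n}X_j^+$. We have $\int_0^1|Q_{S_n'}-Q_{S_n}|\,du=n\E X^-$, while $\mu_{S_n'}(a_i,b_i)/n\to\infty$. Hence $R(S_n)/R(S_n')\to1$, and Theorem~\ref{th:main} applies to $X^+$.
\end{proof}

When the mean is finite, it can serve as the reference point. For $0<b_1<b_2<1$ and a non-constant integrable $Y$, set
\[
\widetilde R(Y):=\frac{\E Y-\mu_Y(0,b_2)}{\E Y-\mu_Y(0,b_1)}\in(0,1].
\]
This ratio is invariant under changes of location and scale.

\begin{theorem}\label{th:loc}
The map $\alpha\mapsto\widetilde R(Z_\alpha)$ is strictly decreasing on $(1,2]$. Let $X$ be non-constant and bounded below, with $\E X<\infty$. Then $\widetilde R(S_n)$ converges to a limit smaller than $1$ if and only if $X\in D(\alpha)$ for some $\alpha\in(1,2]$. In that case the limit is $\widetilde R(Z_\alpha)$.
\end{theorem}

For such $X$, the central limit theorem therefore holds, with some norming, exactly when $\widetilde R(S_n)$ tends to its Gaussian value.

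\section{Application}\label{S:app}

Fix admissible splits with $a_1=0$ and $a_2<b_2$, for instance those in \eqref{eq:O}. For a positive sample of size $N$, estimate $\mu(a,b)$ by the average of the order statistics with ranks $[Na]+1,\dots,[Nb]$, and let $\hat R$ be the resulting ratio. It is defined for all $N\ge N_0$, say. The statistic of \cite{PJPW} is
\[
O_N=\sqrt N\,\big(\hat R/\theta(1/2)-1\big).
\]
Let $H_N(x)$ be the probability that $|O_N|\ge x$ for a sample from $Lv(1)$.

Given positive observations $X_1,\dots,X_n$ and $m\le n/N_0$, form $[n/m]$ disjoint block sums of length $m$. Let $O^{(m)}$ be the statistic computed from them. For a level $\varepsilon\in(0,1)$, reject the L\'evy hypothesis if
\[
H_{[n/m]}\big(|O^{(m)}|\big)\le\frac{\varepsilon}{m(m+1)}\qquad\text{for some }m\le n/N_0.
\]

\begin{proposition}
For all $n$ and $c>0$, the rejection probability under $Lv(c)$ is at most $\varepsilon$. For every $X>0$ with $X\notin D(1/2)$, it tends to $1$ as $n\to\infty$.
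\end{proposition}

\begin{proof}
Under $Lv(c)$ the block sums are i.i.d.\ $Lv(m^2c)$. Scale invariance and the union bound give the first claim.

If $X\notin D(1/2)$, Theorem~\ref{th:main} provides an $m$ with $\delta:=|R(S_m)/\theta(1/2)-1|>0$. Almost surely, the empirical quantile functions of the block sums converge almost everywhere and boundedly on $(0,b_2)$. Hence $|O^{(m)}|/\sqrt{[n/m]}\to\delta$ almost surely. The same argument under $Lv(1)$ gives $H_N(\delta\sqrt N/2)\to0$, which proves the second claim.
\end{proof}

\section{Conclusions}\label{S:con}

For non-negative summands, one admissible scale ratio followed under aggregation decides attraction to a one-sided stable law and identifies the index. The ratio $\widetilde R$ does the same for $1<\alpha\le2$ when the summands are bounded below and integrable. These results are qualitative and give no rate of convergence. They do not cover $\alpha=1$, pairs of windows with $a_1>0$ and $a_2<b_2$, or the conditional variance ratio $C_n$ of \cite{PJPW}. We leave these cases open.

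\section*{Appendix}

We use four standard facts. A \emph{signed measure} means a difference of two measures on $(0,\infty)$ that are finite on bounded sets, and $(\rho*f)(x):=\int f(x-y)\rho(dy)$.

\begin{enumerate}
\item[(F1)] A Bernstein function has the form $\varphi(\lambda)=\kappa+d\lambda+\int(1-e^{-\lambda y})\nu(dy)$. Those with $\varphi(1)=1$ form a compact metrisable set under pointwise convergence on $(0,\infty)$. The associated subordinator has values in $[0,\infty]$, with $\E e^{-\lambda L_t}=e^{-t\varphi(\lambda)}$ and $\bP[L_t<\infty]=e^{-\kappa t}$. See \cite[Chapters 3 and 5]{SSV}.
\item[(F2)] If $\kappa=d=0$ and $\nu$ is infinite, then the support of $L_t$ is $[0,\infty)$. See \cite[Theorem 24.10]{Sa}.
\item[(F3)] Let $f$ be continuous, zero on $(-\infty,0]$ and positive on $(0,\infty)$. If $\rho*f=0$ on $(0,x)$, then $\rho=0$ on $(0,x)$. This is Titchmarsh's theorem \cite{Ti}.
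\item[(F4)] Let a L\'evy process have positive, bounded, continuous densities $p_t$. Its bridge from $0$ to $z$ on $[0,t]$ has density $p_{t-v}(z-L_v)/p_t(z)$ with respect to the process observed up to time $v<t$. Under the bridge law $L_{t-}=z$, and $v\mapsto z-L_{(t-v)-}$ is again this bridge. See \cite{FPY}.
\end{enumerate}

\subsection*{A.1. A maximum principle}

Call a subordinator \emph{regular} if $\kappa=d=0$ and $L_t$ has a density $p_t(x)$ that is smooth on $(0,\infty)\times\mathbb R$ and positive for $x>0$. Let $F_t$ and $Q_t$ be the distribution and quantile functions of $L_t$, with $Q_t(0):=0$, and put $m_i(t):=\mu_{L_t}(a_i,b_i)$. For $0<u<1$, the function $t\mapsto Q_t(u)$ is smooth and increases from $0$ to $\infty$.

For a signed measure $\rho$, define
\[
A_i\rho(t):=\begin{cases}
\displaystyle\frac1{b_i-a_i}\int_{Q_t(a_i)}^{Q_t(b_i)}(\rho*p_t)(x)\,dx,&a_i<b_i,\\[2ex]
(\rho*p_t)(Q_t(b_i))\big/p_t(Q_t(b_i)),&a_i=b_i.
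\end{cases}
\]
The measures $\rho_0(dy):=\nu((y,\infty))\,dy$ and $\rho_1(dy):=y\,\nu(dy)$ have Laplace transforms $\varphi(\lambda)/\lambda$ and $\varphi'(\lambda)$. Comparing transforms gives
\[
(\rho_0*p_t)(x)=-\partial_tF_t(x),\qquad(\rho_1*p_t)(x)=x\,p_t(x)/t.
\]
We also have
\begin{equation}\label{eq:Q}
F_t(Q_t(b))=b,\qquad\int_0^bQ_t(u)\,du=b\,Q_t(b)-\int_0^{Q_t(b)}F_t(x)\,dx.
\end{equation}
Differentiating \eqref{eq:Q} in $t$ gives the first identity below, and the second is immediate:
\begin{equation}\label{eq:A}
A_i\rho_0(t)=m_i'(t),\qquad A_i\rho_1(t)=m_i(t)/t.
\end{equation}

\begin{lemma}\label{le:max}
Consider admissible splits, a regular subordinator, a signed measure $\rho$ and $t>0$. If $A_2\rho(s)\ge0$ for all $s\in(0,t)$, then $A_1\rho(t)\ge0$. If in addition $A_1\rho(t)=0$, then $\rho=0$ on $(0,Q_t(b_1))$.
\end{lemma}

\begin{proof}
\emph{Step 1: first passage.} Put $\gamma(s):=Q_s(b_2)$ and $\gamma(0):=0$. For $0<x<\gamma(t)$, let $\tau$ be the first time $v\in[0,t]$ at which
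\[
V_v:=x-L_v-\gamma(t-v)\ge0,
\]
with $\tau=\infty$ if there is none. Since $V_0<0$ and $V$ has no upward jumps, $\tau>0$ and $V_\tau=0$ whenever $\tau\le t$. If $L_t<x$, then $V_t>0$, so $\tau<t$. Set
\[
\Pi_{t,x}(ds):=\bP[t-\tau\in ds,\ \tau<t].
\]
This measure is carried by $\{s\in(0,t):\gamma(s)\le x\}$. The strong Markov property at $\tau$ gives
\begin{equation}\label{eq:FF}
F_t(x-y)=\int F_s(\gamma(s)-y)\,\Pi_{t,x}(ds),\qquad y>0.
\end{equation}
The integrand vanishes when $\gamma(s)\le y$. So, locally in $y>0$, only times $s$ bounded away from $0$ contribute, and we may differentiate:
\begin{equation}\label{eq:Fp}
p_t(x-y)=\int p_s(\gamma(s)-y)\,\Pi_{t,x}(ds),\qquad y>0.
\end{equation}

\emph{Step 2: positivity.} Let $w_s:=\rho*p_s$ if $a_2=b_2$, and $w_s:=\rho*F_s$ if $a_2<b_2$. We claim that
\begin{equation}\label{eq:pos}
w_s(x)\ge0\qquad\text{for }0<s\le t,\quad 0<x<\gamma(s).
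\end{equation}
It is enough to treat $s=t$, since the hypothesis also holds for smaller $t$.

If $a_2=b_2$, integrate \eqref{eq:Fp} against $\rho$. Fubini's theorem applies because $(|\rho|*p_t)(x)<\infty$. We obtain $w_t(x)=\int w_s(\gamma(s))\,\Pi_{t,x}(ds)\ge0$.

If $a_2<b_2$, put $\beta(s):=Q_s(a_2)<\gamma(s)$. We restart the process from $\beta(s)$ each time it reaches $\gamma(s)$. That is, with $\Pi_{s,0}:=0$, let
\[
\Pi^{(1)}:=\Pi_{t,x},\qquad\Pi^{(j+1)}:=\int\Pi_{s,\beta(s)}\,\Pi^{(j)}(ds).
\]
Applying \eqref{eq:FF} $J$ times gives
\begin{align*}
F_t(x-y)={}&\sum_{j=1}^J\int\big[F_s(\gamma(s)-y)-F_s(\beta(s)-y)\big]\,\Pi^{(j)}(ds)\\
&+\int F_s(\beta(s)-y)\,\Pi^{(J)}(ds).
\end{align*}
Fix $y>0$. On the compact set $\{s\le t:\gamma(s)\ge y\}$ we have $\gamma-\beta\ge\delta$ for some $\delta>0$. A step from $s$ leads to a time $s'$ with $\gamma(s')\le\beta(s)$. Thus each step lowers $\gamma$ by at least $\delta$ until $\gamma<y$, and the last integral is zero for large $J$.

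The terms of the resulting series are non-negative and $(|\rho|*F_t)(x)<\infty$, so we may integrate it against $\rho$. This yields
\[
w_t(x)=(b_2-a_2)\sum_{j\ge1}\int A_2\rho(s)\,\Pi^{(j)}(ds)\ge0,
\]
which proves \eqref{eq:pos}.

\emph{Step 3: conclusion.} Let $x_1:=Q_t(b_1)<\gamma(t)$. If $a_2<b_2$, then $a_1=0$ by \eqref{eq:adm}, so $A_1\rho(t)=w_t(x_1)/b_1$. If $a_2=b_2$, then $A_1\rho(t)$ is a positive multiple of $w_t(x_1)$ or of $\int_{Q_t(a_1)}^{x_1}w_t$. In every case $A_1\rho(t)\ge0$, and equality forces $w_t(x_1)=0$ by continuity.

Suppose equality holds, and choose $s<t$ with $\gamma(s)>x_1$. Then
\[
0=w_t(x_1)=\int_0^{x_1}w_s(z)\,p_{t-s}(x_1-z)\,dz.
\]
By \eqref{eq:pos}, $w_s=0$ on $(0,x_1)$. Now (F3) gives $\rho=0$ on $(0,x_1)$.
\end{proof}

\subsection*{A.2. Proof of Theorem~\ref{th:main}}

\emph{Step 1: the map $\theta$.} Take $\varphi(\lambda)=\lambda^\alpha$. This subordinator is regular, and its density is smooth in $\alpha$ as well, by Fourier inversion. We have $\rho_0(dy)=y^{-\alpha}dy/\Gamma(1-\alpha)$. Laplace transforms give $-\partial_\alpha F_t=t\,(\partial_\alpha\rho_0)*p_t$. Differentiating \eqref{eq:Q} in $\alpha$, we get
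\[
A_i(\partial_\alpha\rho_0)(t)=\partial_\alpha m_i(t)/t.
\]
Let $\eta:=\partial_\alpha\log m_2(1)$ and $\rho:=\partial_\alpha\rho_0-\eta\rho_1$. Since $m_i(s)=s^{1/\alpha}m_i(1)$, \eqref{eq:A} gives
\[
A_2\rho(s)=\frac{m_2(s)}{s}\cdot\frac{\log(1/s)}{\alpha^2},\qquad
A_1\rho(1)=m_1(1)\,\frac{\theta'(\alpha)}{\theta(\alpha)}.
\]
The first expression is positive for $s<1$. The density of $\rho$ has the form $(C-\log y)y^{-\alpha}/\Gamma(1-\alpha)$, so it vanishes on no interval. Lemma~\ref{le:max} gives $\theta'(\alpha)>0$.

As $\alpha\to1$, we have $Z_\alpha\to1$ in probability, so $\theta(\alpha)\to1$. As $\alpha\to0$, the variable $Z_\alpha^{-\alpha}$ converges in law to a standard exponential variable, see \cite[(4.1)]{Si}. Hence $Q_{Z_\alpha}(b_1)/Q_{Z_\alpha}(u)\to0$ for every $u>b_1$, and $\theta(\alpha)\to0$. This proves the first assertion.

Condition (iii) implies (i) and (ii), because the quantile functions of $S_n/r_n$ then converge pointwise and boundedly on $(0,b_2]$. From now on, assume (i) or (ii).

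\smallskip
\emph{Step 2: limit subordinators.} Let $\chi(\lambda):=1-\E e^{-\lambda X}$, which is a Bernstein function. Let $\cL$ be the set of all finite, non-zero pointwise limits
\[
\varphi(\lambda)=\lim_{k\to\infty}n_k\,\chi(\lambda/r_k),\qquad n_k\to\infty,\quad r_k\to\infty.
\]
It consists of Bernstein functions. It is invariant under $\varphi\mapsto t\varphi(c\,\cdot)$ for $t,c>0$ and, by a diagonal argument, closed under finite non-zero pointwise limits. By (F1), the set $\cL_1:=\{\varphi\in\cL:\varphi(1)=1\}$ is compact and non-empty. Convergence of Laplace transforms shows that, for each $t>0$,
\begin{equation}\label{eq:lim}
S_{[tn_k]}/r_k\to L_t\quad\text{in law on }[0,\infty].
\end{equation}
It suffices to prove that $\cL_1=\{\lambda^\alpha\}$. Indeed, choosing $r_n$ with $n\chi(1/r_n)=1$, we then get $n\chi(\lambda/r_n)\to\lambda^\alpha$, which is (iii).

No $\varphi\in\cL$ has $\kappa>0$. Otherwise the $u$-quantile of $S_{[tn_k]}/r_k$ stays bounded for $u<e^{-\kappa t}$ and tends to infinity for $u>e^{-\kappa t}$. Choose $t,t'$ with $b_1<e^{-\kappa t}<b_2<e^{-\kappa t'}$. Then
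\[
R(S_{[tn_k]})\to0,\qquad\mu_{S_{[tn_k]}}(a_2,b_2)\big/\mu_{S_{[t'n_k]}}(a_2,b_2)\to\infty,
\]
so both (i) and (ii) fail.

No $\varphi\in\cL$ has $d>0$. Otherwise $\lambda=\lim_{c\to\infty}\varphi(c\lambda)/(cd)$ belongs to $\cL$, and \eqref{eq:lim} holds with $L_t=t$ along some sequence. Along it, $R(S_{n_k})\to1$ and the ratio in (ii) tends to $t$. Again both (i) and (ii) fail.

\smallskip
\emph{Step 3: regularity.} By Step 2, $\varphi(2)>1$ on $\cL_1$. Compactness and rescaling give $\delta>0$ such that
\[
\varphi(2\lambda)\ge(1+\delta)\varphi(\lambda),\qquad\varphi\in\cL,\ \lambda>0.
\]
So each $\varphi\in\cL$ maps $(0,\infty)$ onto itself, and its L\'evy measure is infinite.

It follows that $\operatorname{Re}\varphi(i)=\int(1-\cos y)\nu(dy)>0$. This quantity equals $-\log|\E e^{iL_1}|$, so it is continuous on $\cL_1$. Compactness and rescaling now give $\operatorname{Re}\varphi(i\xi)\ge c\,\varphi(|\xi|)$ on $\cL$. Hence there are constants $c',C,\epsilon>0$ such that
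\[
c'|\xi|^\epsilon\le\operatorname{Re}\varphi(i\xi)\le|\varphi(i\xi)|\le C|\xi|,\qquad\varphi\in\cL_1,\ |\xi|\ge1.
\]
The upper bound uses $|1-e^{-i\xi y}|\le2|\xi|\min(1,y)$.

By Fourier inversion, $p_t(x)$ is smooth, and it and its derivatives are jointly continuous in $(\varphi,t,x)$. By (F2), the open set $\{p_{t/2}>0\}$ is dense in $(0,\infty)$, so $p_t=p_{t/2}*p_{t/2}$ is positive on $(0,\infty)$. Thus all limit subordinators are regular. In particular, \eqref{eq:lim} gives
\begin{equation}\label{eq:mlim}
\mu_{S_{[tn_k]}}(a_i,b_i)/r_k\to m_i(t).
\end{equation}

\smallskip
\emph{Step 4: the growth rate is constant.} Define $h_\varphi(t):=t\,m_2'(t)/m_2(t)$, which is positive by \eqref{eq:A}. We claim that
\begin{equation}\label{eq:h}
h_\varphi(t)=1/\alpha\qquad\text{for all }\varphi\in\cL,\ t>0.
\end{equation}
Under (ii), this follows at once from \eqref{eq:mlim}.

Under (i), \eqref{eq:mlim} gives $m_1=\theta(\alpha)m_2$. By \eqref{eq:A}, for any constant $h$,
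\begin{equation}\label{eq:key}
A_i(h\rho_1-\rho_0)(t)=\big(h-h_\varphi(t)\big)\,m_i(t)/t,\qquad i=1,2.
\end{equation}
By Step 3, $\varphi\mapsto h_\varphi(1)$ is continuous on $\cL_1$. Let $h^*$ and $h_*$ be its maximum and minimum. Given $\varphi\in\cL$ and $t>0$, choose $c$ with $t\varphi(c)=1$. Then $h_\varphi(t)=h_{t\varphi(c\,\cdot)}(1)$, so $h_*\le h_\varphi(t)\le h^*$.

Take $\varphi\in\cL_1$ with $h_\varphi(1)=h^*$, and let $\rho:=h^*\rho_1-\rho_0$. By \eqref{eq:key}, $A_2\rho\ge0$ and $A_1\rho(1)=0$. Lemma~\ref{le:max} shows that
\[
h^*\,y\,\nu(dy)=\nu((y,\infty))\,dy\qquad\text{on }(0,Q_1(b_1)).
\]
So $\nu((y,\infty))=Cy^{-1/h^*}$ near $0$. Here $C>0$ because $\nu$ is infinite, and $1/h^*<1$ because this function is integrable at $0$. Consequently,
\[
\lambda^{1/h^*}=\lim_{c\to\infty}\varphi(c\lambda)/\varphi(c)
\]
belongs to $\cL$. The relation $m_1=\theta(\alpha)m_2$ for this member reads $\theta(1/h^*)=\theta(\alpha)$, so $h^*=1/\alpha$ by Step 1.

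The same argument with a minimiser and $\rho:=\rho_0-h_*\rho_1$ gives $h_*=1/\alpha$. This proves \eqref{eq:h}.

\smallskip
\emph{Step 5: conclusion.} Let $\varphi\in\cL_1$ and $\rho:=\rho_1-\alpha\rho_0$. By \eqref{eq:A} and \eqref{eq:h}, $A_2\rho\equiv0$. Lemma~\ref{le:max}, applied to $\rho$ and $-\rho$, gives $A_1\rho\equiv0$ and then $\rho=0$ on $(0,Q_t(b_1))$ for every $t$. Letting $t\to\infty$, we get $\nu((y,\infty))=Cy^{-\alpha}$ for all $y>0$. Hence $\varphi(\lambda)=\lambda^\alpha$. \qed

\subsection*{A.3. Proof of Theorem~\ref{th:loc}}

If $X\in D(\alpha)$, the normed sums have bounded absolute moments of every order below $\alpha$, see \cite[Lemma 5.2.2]{IL}. So they are uniformly integrable, and $\widetilde R(S_n)\to\widetilde R(Z_\alpha)<1$.

Conversely, suppose that $\widetilde R(S_n)\to\vartheta<1$. After a shift, $X\ge0$. If $\E X^2<\infty$, then $X\in D(2)$, so assume $\E X^2=\infty$. The monotonicity assertion is proved in Step 3, independently of $X$.

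\smallskip
\emph{Step 1: limit processes.} Now put $\chi(\lambda):=\E[e^{-\lambda X}-1+\lambda X]$. As $\lambda\to0$, we have $\chi(\lambda)/\lambda^2\to\infty$ and
\[
\log\E e^{-\lambda(X-\E X)}=\chi(\lambda)+O(\lambda^2)\sim\chi(\lambda).
\]
Define $\cL$ and $\cL_1$ from this $\chi$ as before. The derivative $\chi'$ is a Bernstein function, and $\chi(\lambda)\le\lambda\chi'(\lambda)\le2\chi(\lambda)$. Applying (F1) to derivatives, we see that $\cL_1$ is compact and non-empty, and that each member of $\cL$ has the form
\[
\psi(\lambda)=\kappa\lambda+\tfrac12\sigma^2\lambda^2+\int_0^\infty(e^{-\lambda y}-1+\lambda y)\,\nu(dy).
\]

Let $L$ be the L\'evy process without negative jumps such that $\E e^{-\lambda L_t}=e^{t\psi(\lambda)}$. The Laplace transforms of $(S_{[tn_k]}-[tn_k]\E X)/r_k$ converge to $e^{t\psi}$ on $(0,\infty)$. Hence their left tails are uniformly exponentially small. Since $\psi(0+)=0$, no mass escapes to $+\infty$. These variables therefore converge in law to $L_t$, and so do their QCMs over $(0,b_i)$. As before, it suffices to show that $\cL_1=\{\lambda^\alpha\}$ for some $\alpha\in(1,2]$.

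If $\kappa>0$, then $\lambda=\lim_{c\to\infty}c\,\psi(\lambda/c)/\kappa$ lies in $\cL$. It corresponds to $L_t=-t$ and forces $\vartheta=1$. So $\kappa=0$, $\E L_t=0$ and $\widetilde R(L_t)=\vartheta$ throughout $\cL$.

No member of $\cL$ is linear, so compactness gives $\psi(2\lambda)\ge(2+\delta)\psi(\lambda)$ on $\cL$. In particular, $\sigma>0$ or $\nu$ is infinite, so $-\operatorname{Re}\psi(i)>0$. As in A.2, it follows that $-\operatorname{Re}\psi(i\xi)\ge c\,\psi(|\xi|)$. The integral formula for $\psi$ also gives, on $\cL_1$ and for $|\xi|\ge1$,
\[
|\psi(i\xi)|\le C\psi(|\xi|),\qquad|\psi(1+i\xi)-\psi(i\xi)|\le C|\xi|.
\]
Hence, uniformly on $\cL_1$ and for large $|\xi|$,
\begin{equation}\label{eq:sec}
-\operatorname{Re}\psi(1+i\xi)\ge c'\big(|\psi(1+i\xi)|+|\xi|^{1+\epsilon}\big).
\end{equation}

\smallskip
\emph{Step 2: identities.} This step applies to every $\psi$ with $\kappa=0$ that satisfies \eqref{eq:sec}, including $\lambda^\alpha$ for $1<\alpha\le2$. Laplace inversion gives
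\[
G_t(x):=\E(x-L_t)^+=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(1+i\xi)x+t\psi(1+i\xi)}}{(1+i\xi)^2}\,d\xi.
\]
By \eqref{eq:sec}, the integral converges locally uniformly for complex $x$ and for $t$ in a sector around $(0,\infty)$. So $G_t$, $F_t=\partial_xG_t$ and $p_t=\partial_x^2G_t$ are real analytic in $(t,x)$. Together with their derivatives, they depend continuously on $\psi\in\cL_1$. Moreover, $p_t$ is bounded and $p_t(x)=O(e^x)$. It is positive, since $p_t=p_{t/2}*p_{t/2}$ and the zeros of $p_{t/2}$ are isolated.

On $[0,\infty)$, consider the measures
\[
\rho_0:=\tfrac12\sigma^2\delta_0+\Big(\int(z-y)^+\nu(dz)\Big)dy,\qquad
\rho_1:=\sigma^2\delta_0+\Big(\int_{z>y}z\,\nu(dz)\Big)dy.
\]
Their Laplace transforms are $\psi(\lambda)/\lambda^2$ and $\psi'(\lambda)/\lambda$. Hence
\[
\rho_0*p_t=\partial_tG_t,\qquad t\,(\rho_1*p_t)(x)=G_t(x)-xF_t(x),
\]
and both functions are real analytic. Put
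\[
M_i(t):=-\int_0^{b_i}Q_t(u)\,du=G_t(Q_t(b_i))-b_iQ_t(b_i)>0.
\]
Then $M_i$ is real analytic, $\widetilde R(L_t)=b_1M_2(t)/(b_2M_1(t))$, and
\begin{equation}\label{eq:M}
(\rho_0*p_t)(Q_t(b_i))=M_i'(t),\qquad(\rho_1*p_t)(Q_t(b_i))=M_i(t)/t.
\end{equation}

For $x<\gamma(t)=Q_t(b_2)$, define $\tau$ and $\Pi_{t,x}$ as in Lemma~\ref{le:max}. Again $V_\tau=0$, since $L$ has no negative jumps. We claim that \eqref{eq:Fp} holds for all $y\ge0$. By (F4) and optional stopping, its right side divided by its left side is the probability of $\{\tau<t\}$ for the bridge to $x-y$. For $y>0$, this probability is $1$, because $V_{t-}=y$.

For $y=0$, time reversal bounds the complementary probability by the bridge probability that $L_v\le\gamma(v)$ for all $v\le t/2$. For the unconditioned process, $\bP[L_v>\gamma(v)]=1-b_2$ for every $v>0$, so this event is null by Blumenthal's zero--one law. By (F4), it is null for the bridge too. This proves the claim.

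Let $w_t:=\rho*p_t$, where $\rho$ is a linear combination of $\rho_0$, $\rho_1$ and, for $\psi=\lambda^\alpha$ with $\alpha<2$, of $\partial_\alpha\rho_0$. The bounds on $p_t$ justify Fubini's theorem, and we obtain
\begin{equation}\label{eq:mean}
w_t(x)=\int w_s(\gamma(s))\,\Pi_{t,x}(ds),\qquad x<\gamma(t).
\end{equation}
The measure $\Pi_{t,x}$ is non-zero by \eqref{eq:Fp}. It has no atoms, since $\tau=v$ implies $L_v=x-\gamma(t-v)$.

\smallskip
\emph{Step 3: monotonicity.} Let $\psi=\lambda^\alpha$ with $1<\alpha<2$, so that $\rho_0(dy)=y^{1-\alpha}dy/\Gamma(2-\alpha)$. Laplace transforms give $\partial_\alpha G_t=t\,(\partial_\alpha\rho_0)*p_t$. Take $\rho:=\partial_\alpha\rho_0-\eta\rho_1$ with $\eta:=\partial_\alpha\log M_2(1)$. Since $M_i(s)=s^{1/\alpha}M_i(1)$,
\[
w_s(\gamma(s))=\frac{M_2(s)}s\cdot\frac{\log(1/s)}{\alpha^2},\qquad
w_1(Q_1(b_1))=-M_1(1)\,\partial_\alpha\log\widetilde R(Z_\alpha).
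\]
By \eqref{eq:mean}, the second quantity is positive. So $\widetilde R(Z_\alpha)$ is strictly decreasing on $(1,2)$, and on $(1,2]$ by continuity.

\smallskip
\emph{Step 4: conclusion.} For $\psi\in\cL$, the function $h_\psi(t):=tM_i'(t)/M_i(t)$ does not depend on $i$, because $\widetilde R(L_t)=\vartheta$. As in A.2, it lies between the minimum $h_*$ and the maximum $h^*$ of $h_\psi(1)$ over $\cL_1$.

Let $h\in\{h_*,h^*\}$, let $\psi\in\cL_1$ satisfy $h_\psi(1)=h$, and take $\rho:=h\rho_1-\rho_0$. By \eqref{eq:M} and \eqref{eq:mean},
\[
0=w_1(Q_1(b_1))=\int\big(h-h_\psi(s)\big)\frac{M_2(s)}s\,\Pi_{1,Q_1(b_1)}(ds).
\]
The integrand has one sign, and the measure is non-zero and atomless. So $h_\psi=h$ on an uncountable set, and hence everywhere by analyticity.

Now \eqref{eq:mean} gives $w_1=0$ on $(-\infty,\gamma(1))$, and hence on $\mathbb R$ by analyticity. Taking Laplace transforms, $h\lambda\psi'(\lambda)=\psi(\lambda)$. Thus $\psi(\lambda)=\lambda^{1/h}$, where necessarily $1/h\in(1,2]$, and $\widetilde R(Z_{1/h})=\vartheta$.

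By Step 3, $h_*=h^*$. The argument just given therefore applies to every member of $\cL_1$, so $\cL_1=\{\lambda^{1/h^*}\}$. \qed

\end{document}
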